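\documentclass[preprint]{elsarticle}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\NH}[1]{\| #1 \|_{\mathcal{H}}}

\newtheorem{hyp}{H}
\newtheorem*{theo}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{coro}{Corollary}

\begin{document}

\begin{frontmatter}
\title{Optimal recovery rates of ANOVA terms in RKHS for model-based sensitivity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a function of $d$ variables in the reproducing kernel Hilbert space of an ANOVA kernel with smoothness $s>1/2$, we study how accurately each term of its ANOVA representation can be recovered from $n$ evaluations. The optimal rate was known for the mean and for the whole function. For a term involving $p<d$ variables, we construct designs on which the best predictor has worst-case $L^2$ error of order at most $n^{-s}(\log n)^{sp+(d-1-p)/2}$, and we show that no design and no method can gain more than a factor $(\log\log n)^s$. The lower bound holds for exact observations when $s<3/2$. It holds for every $s$ when the observations may carry errors, even well below the target accuracy. In particular, with two variables, one main effect is essentially as hard to recover as the whole function. The variances of the terms behave differently: on every design, they are as hard to compute as the mean, and no harder.
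\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider a function $f$ on $D=[0,1]^d$, $d\ge2$, that can only be evaluated at $n$ points. Its main effects, interactions and sensitivity indices are then usually read off a surrogate model~\cite{Marrel2009}. Durrande, Ginsbourger, Roustant and Carraro~\cite{Durrande2013} introduced kernels for which all these quantities have closed forms. It remains to know how close they are to those of $f$, and which evaluation points bring them closest. This article addresses both questions for kernels of finite smoothness. We begin with the necessary background and the main result. We then construct the designs and prove the lower bound, which is the central contribution. Sensitivity indices and regularization are treated last.

\subsection{ANOVA terms and ANOVA kernels}

We endow $D$ with the uniform measure. The ANOVA representation of $f\in L^2(D)$ is $f=\sum_{I\subset\{1,\dots,d\}}f_I$, where $f_I$ is the orthogonal projection of $f$ onto the functions that depend only on the variables in $I$ and have zero mean in each of them~\cite{Sobol2001}. For $I\ne\emptyset$ we write $\sigma_I^2(f)=\|f_I\|_2^2$. These variances add up to the variance $\sigma^2(f)$ of $f$, and the sensitivity indices are $S_I(f)=\sigma_I^2(f)/\sigma^2(f)$.

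\medskip

Starting from univariate kernels $k^1,\dots,k^d$, the kernel of~\cite{Durrande2013} is
\begin{equation*}
K^*(\mathbf{x},\mathbf{y})=\prod_{i=1}^d\bigl(1+k_0^i(x_i,y_i)\bigr),\quad
k_0^i(x,y)=k^i(x,y)-\frac{\int k^i(x,\cdot)\int k^i(y,\cdot)}{\iint k^i}.
\end{equation*}
Here $k_0^i$ reproduces the subspace of zero mean functions in the reproducing kernel Hilbert space (RKHS) of $k^i$. We make the following hypothesis throughout.

\begin{hyp}\label{hyp1}
For some $s>1/2$, the RKHS of each $k^i$ is the Sobolev space $H^s[0,1]$, with an equivalent norm.
\end{hyp}

It holds with $s=1$ for the Brownian kernel $1+\min(x,y)$ and the exponential kernel, and with $s=\nu+1/2$ for the Mat\'ern kernel of order $\nu$. Under H\ref{hyp1}, the RKHS $\HH$ of $K^*$ is the $d$-fold tensor power of $H^s[0,1]$. Up to equivalence of norms, it is the restriction to $D$ of the space of mixed smoothness on $\R^d$ with norm $\|\cdot\|_{(s)}$, where
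\begin{equation*}
\|F\|_{(t)}^2=\int|\widehat F(\xi)|^2\prod_{i}(1+|\xi_i|)^{2t}\,\mathrm{d}\xi .
\end{equation*}

\subsection{Optimal recovery in RKHS}
\label{sec:recovery}

A design is a finite set $\X\subset D$. Given observations $\mathbf{F}=f(\X)+\varepsilon$ and a parameter $\lambda\ge0$, the best predictor $m$ and its ANOVA terms are~\cite{Durrande2013}
\begin{equation*}
m(\mathbf{x})=\mathbf{k}(\mathbf{x})^t(\mathrm{K}+\lambda\mathrm{I})^{-1}\mathbf{F},\qquad
m_I(\mathbf{x})=\Bigl(\bigodot_{i\in I}\mathbf{k}_0^i(x_i)\Bigr)^t(\mathrm{K}+\lambda\mathrm{I})^{-1}\mathbf{F}.
\end{equation*}
In these expressions $\mathrm{K}$ is the Gram matrix of $K^*$, the vectors $\mathbf{k}$ and $\mathbf{k}^i_0$ collect the sections of $K^*$ and $k^i_0$ at the design points, and $\odot$ is the element-wise product.

\medskip

Let $|\cdot|_2$ be the Euclidean norm. We call the pair $(f,\varepsilon)$ \textit{admissible} if $\NH{f}^2+\lambda^{-1}|\varepsilon|_2^2\le1$. In the interpolation case $\lambda=0$, this means $\NH{f}\le1$ and $\varepsilon=0$. With the same convention, we set
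\begin{equation}
e_I(\X,\lambda)=\sup\bigl\{\|u_I\|_2:\ \NH{u}^2+\lambda^{-1}|u(\X)|_2^2\le1\bigr\}.
\label{eq:radius}
\end{equation}
This is the smallest worst-case error, over admissible pairs, with which any method can recover $f_I$ from $\mathbf{F}$, and $m_I$ attains it. The argument is classical~\cite{Micchelli1977}. The pairs $\pm(u,-u(\X))$ both give zero observations, so no method does better than $e_I$. Conversely, $(m,\mathbf{F}-m(\X))$ is the pair of minimal norm with observations $\mathbf{F}$. By orthogonality, $\NH{m}\le1$ and $u=f-m$ satisfies the constraint in Eq.~\ref{eq:radius}. Only the choice of the design is thus left. Note that $e_I$ is nondecreasing in $\lambda$ and does not increase when points are added.

\subsection{Known rates and main result}

Two cases are well understood for exact observations. For the mean $f_\emptyset$, the optimal error with $n$ points has order $n^{-s}(\log n)^{(d-1)/2}$. The upper bound is due to Frolov~\cite{Frolov1976} and the lower bound to Bykovskii~\cite{Bykovskii1985}; see~\cite[Chapter~8]{Dung2018}. For the whole function, and for the term of order $d$, the optimal error has order $n^{-s}(\log n)^{s(d-1)}$. This was proved by Dolbeault, Krieg and Ullrich~\cite{Dolbeault2023}, following~\cite{Krieg2021}. Explicit designs with this rate were recently obtained by correcting sparse grids with digital nets~\cite{Kassemodel2026,Recovery2026}.

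\medskip

The terms with $1\le p=|I|\le d-1$ combine approximation in some variables with integration in the others. This is a parametric integration problem~\cite{Heinrich1999}. Its complexity has been determined for other smoothness classes, in limit cases only up to logarithms~\cite{Daun2014}. In $\HH$, the results above place the power of $\log n$ between $\max\{s(p-1),(d-1)/2\}$ and $s(d-1)$, and we are not aware of sharper bounds. We identify this power. Let
\begin{equation}
\rho_p(n)=n^{-s}(\log n)^{\,sp+\frac{d-1-p}{2}},\qquad 0\le p\le d-1.
\label{eq:rate}
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, on the kernels and on the exponent $\alpha$ below.

\begin{theo}
Assume H\ref{hyp1}, fix $\alpha\ge0$ and let $n$ be large enough.
\begin{itemize}
\item[(i)] There is an explicit design $\X_n$ of at most $n$ points such that, for all $I$ with $p=|I|\le d-1$ and all $0\le\lambda\le n^{1-2s}(\log n)^{-6d}$,
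\begin{equation*}
e_I(\X_n,\lambda)\lesssim\rho_p(n).
\end{equation*}
\item[(ii)] Let $1\le p=|I|\le d-1$. A design $\X$ of at most $n$ points satisfies
\begin{equation*}
e_I(\X,\lambda)\gtrsim\rho_p(n)\,(\log\log n)^{-s}
\end{equation*}
in each of the following cases:
\begin{itemize}
\item[(a)] $s<3/2$, with $\X$ and $\lambda\ge0$ arbitrary;
\item[(b)] $\lambda\ge n^{1-2s}(\log n)^{-\alpha}$, with $\X$ and $s$ arbitrary;
\item[(c)] each point of $\X$ is the center of an axis-parallel box with sides at most $1$ and volume at least $n^{-1}(\log n)^{-\alpha}$ that contains no other point of $\X$, with $s$ and $\lambda\ge0$ arbitrary.
\end{itemize}
\end{itemize}
\end{theo}

The power of $\log n$ in Eq.~\ref{eq:rate} is therefore optimal for interpolation when $s<3/2$. It is optimal for every $s$ when $\lambda=n^{1-2s}(\log n)^{-\alpha}$ with $\alpha\ge6d$. Such a $\lambda$ only allows observation errors with root mean square $n^{-s}(\log n)^{-\alpha/2}$ over $n$ points, far below $\rho_p(n)$. Case (c) covers interpolation on quasi-uniform designs and on Latin hypercubes with centered points.

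\paragraph{Example 1}
Take $d=5$ and the Brownian kernel, as in the third example of~\cite{Durrande2013}. The optimal errors are $n^{-1}(\log n)^{\beta+o(1)}$ with the following exponents. The first and last columns are the known cases.
\begin{center}
\begin{tabular}{|c|cccccc|}
\hline
target & mean & $p=1$ & $p=2$ & $p=3$ & $p=4$ & $f$ \\ \hline
$\beta$ & $2$ & $5/2$ & $3$ & $7/2$ & $4$ & $4$ \\ \hline
\end{tabular}
\end{center}
Each increase of the interaction order costs a factor $(\log n)^{s-1/2}$, and a term of order $d-1$ already has the exponent of the whole function. We shall see in Section~\ref{sec:indices} that all the variances $\sigma_I^2$ have $\beta=2$.

\medskip

In Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:reg} we take $I=\{1,\dots,p\}$, put $r=d-p\ge1$ and write $\bz=(\mathbf{x},\mathbf{y})\in\R^p\times\R^r$. We fix an integer $R>s+1$. For a multi-index, $|\bl|$ is the sum of the entries, and inequalities are entrywise. We often use that a tensor product of bounded operators between Hilbert spaces is bounded.

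\section{A class of designs for ANOVA terms}
\label{sec:upper}

As in~\cite{Kassemodel2026,Recovery2026}, the designs combine a multilevel sampling expansion with cubature rules. Here the levels are grouped in the $p$ retained variables only, so that the other $r$ variables do not increase the order of the number of points.

\subsection{A sampling expansion}
\label{sec:expansion}

We first pass to compactly supported functions by two standard devices. Let $E$ extend a function from $[0,1]$ to $\R$ by a Hestenes reflection of order $R$ at both ends, followed by a smooth cutoff supported in $[-1,2]$. Let $Zg=(g\circ\eta)\eta'$ on $[0,1]$ and $Zg=0$ elsewhere, where $\eta$ is a smooth increasing bijection of $[0,1]$ whose derivatives all vanish at $0$ and $1$. Both operators are bounded on $L^2$ and on $H^R$. For $Z$, the term with the highest derivative of $g$ is bounded by a change of variable, and the others by the Sobolev embedding. By interpolation, both map $H^s[0,1]$ boundedly into $H^s(\R)$.

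For $f\in\HH$, put
\begin{equation*}
F=(E^{\otimes p}\otimes Z^{\otimes r})f,\qquad \bar F(\mathbf{x})=\int F(\mathbf{x},\mathbf{y})\,\mathrm{d}\mathbf{y}.
\end{equation*}
Then $F$ is supported in $[-1,2]^p\times[0,1]^r$ and $\|F\|_{(s)}\lesssim\NH{f}$. On $[0,1]^p$ the function $\bar F$ is the marginal of $f$, so $\|f_I\|_2\le\|\bar F\|_2$. Each value of $F$ is a combination, with bounded coefficients, of $O(1)$ values of $f$, and each value of $f$ enters $O(1)$ values of $F$. Any finite set $Y\subset\R^d$ thus determines a design $\X$ with
\begin{equation}
\#\X\lesssim\#Y,\qquad |F(Y)|_2\lesssim|f(\X)|_2 .
\label{eq:transfer}
\end{equation}

Let $\varphi$ be a compactly supported Daubechies scaling function of class $C^R$, whose translates reproduce the polynomials of degree less than $R$~\cite{Daubechies1992}. For $l\ge1$, let $V_l$ be the closed span of the orthonormal functions $\varphi_{l,u}=2^{l/2}\varphi(2^l\cdot-u)$, $u\in\Z$. Put $W_1=V_1$ and $W_l=V_l\ominus V_{l-1}$ for $l\ge2$. Choose $w_0,\dots,w_{R-1}$ such that $\sum_iw_i\pi(i)=\int\pi\varphi$ for all polynomials $\pi$ of degree less than $R$, and define
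\begin{equation*}
T_lg=\sum_{u\in\Z}\Bigl(\sum_iw_i\,g\bigl(2^{-l}(u+i)\bigr)\Bigr)\varphi(2^l\cdot-u),\qquad \Delta_l=T_l-T_{l-1},
\end{equation*}
for $l\ge1$, with $T_0=0$. Bold indices denote tensor products. Note that $\Delta_\bl F\in V_\bl$, and that all the $\Delta_\bl F$ are supported in one fixed cube $D^+$. The following estimate is of a standard type~\cite{Dung2018}.

\begin{lem}\label{lem:expansion}
We have $\sum_\bl4^{s|\bl|}\|\Delta_\bl F\|_2^2\lesssim\|F\|_{(s)}^2$, and $F=\sum_\bl\Delta_\bl F$ in $L^2$. The same holds, in any dimension, with $\Delta_\bl$ replaced by the orthogonal projection onto $W_\bl$.
\end{lem}
\begin{proof}
The operator $T_l$ is local at scale $2^{-l}$, bounded in the uniform norm, and exact on polynomials of degree less than $R$. The Bramble--Hilbert lemma~\cite{Dupont1980} gives $\|g-T_lg\|_2\lesssim2^{-lt}\|g\|_{H^t}$ for $1/2<t\le R$, hence the same bound for $\|\Delta_lg\|_2$. Split $g=\sum_ig_i$ into dyadic frequency bands and use $t=s\pm\epsilon$ with $\epsilon$ small. We get
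$2^{sl}\|\Delta_lg_i\|_2\lesssim2^{-\epsilon|l-i|}2^{si}\|g_i\|_2$.
Young's inequality proves the estimate in one dimension, and it tensorizes. The series therefore converges absolutely, and its partial sums $T_l^{\otimes d}F$ tend to $F$. The orthogonal projection onto $V_l$ has the same three properties as $T_l$.
\end{proof}

\subsection{Lattice cubature of products}

Embed the ring of integers of a totally real number field of degree $d$ in $\R^d$, and rescale it to a lattice $\Lambda$ of covolume $1$. On the nonzero points of $\Lambda$, and on those of the dual lattice $\Lambda^*$, the product of the coordinates is bounded away from zero, since it is a multiple of the field norm on a fractional ideal. An axis-parallel box of volume $v$ thus contains $O(1+v)$ points of either lattice. Frolov's rule~\cite{Frolov1976} and its error are
\begin{equation*}
Q_j(g)=2^{-j}\sum_{\bz\in2^{-j/d}\Lambda}g(\bz),\qquad \mathcal{E}_j(g)=Q_j(g)-\int g .
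\end{equation*}

\begin{lem}\label{lem:cubature}
Let $g\in V_\bl$, and let $G$ belong to the sum of the $W_\bh$ with $\bh\le\bl$ and $|\bh|\le j$. If both have compact support, then
\begin{equation*}
|\mathcal{E}_j(gG)|\lesssim\omega(|\bl|-j)\|g\|_2\|G\|_2,\qquad
\omega(t)=\begin{cases}2^{(R-1)t}&\text{if }t\le0,\\ (1+t)^d\,2^{t/2}&\text{if }t>0.\end{cases}
\end{equation*}
\end{lem}
\begin{proof}
Put $t=|\bl|-j$ and suppose first that $t\le0$. Expand $g$ and $G$ in the basis $\varphi_{\bl,\mathbf{u}}$. Each basis function overlaps $O(1)$ others, so it is enough to bound $\mathcal{E}_j$ on a product of two of them. The Fourier transform of such a product is $O\bigl(\prod_i(1+2^{-l_i}|\xi_i|)^{-R}\bigr)$. By the Poisson formula, the error is the sum of this transform over the nonzero points of $2^{j/d}\Lambda^*$. For integers $a_i\ge0$, the region where $2^{a_i}\le1+2^{-l_i}|\xi_i|<2^{a_i+1}$ for all $i$ lies in a centered box of volume $O(2^{|\bl|+|\mathbf{a}|})$. It contains none of these points unless $|\mathbf{a}|\ge-t-C$, and it contains $O(2^{|\mathbf{a}|+t})$ of them otherwise. The error is thus at most of order
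\begin{equation*}
\sum_{|\mathbf{a}|\ge-t-C}2^{t-(R-1)|\mathbf{a}|}\lesssim(1+|t|)^{d-1}2^{Rt}\lesssim2^{(R-1)t}.
\end{equation*}

Suppose now that $t>0$. Counting the nodes in the support of each basis function gives $Q_j(v^2)\lesssim2^{|\bl'|-j}\|v\|_2^2$ for $v\in V_{\bl'}$ with $|\bl'|\ge j$. In particular $Q_j(g^2)\lesssim2^t\|g\|_2^2$. Each $\bh$ in the statement lies below some $\bl'\le\bl$ with $|\bl'|=j$, and there are at most $(1+t)^d$ such $\bl'$. Splitting $G$ accordingly into orthogonal pieces gives $Q_j(G^2)\lesssim(1+t)^d\|G\|_2^2$. The Cauchy--Schwarz inequality, applied to $Q_j$ and to the integral, concludes.
\end{proof}

\subsection{Construction of the design}

Fix $\theta$ with $1/(2s)<\theta<1$. Let $L\ge d$ be an integer and let $\bar L$ be the power of two in $[2L,4L)$. Intervals of levels are intervals of integers. For $1\le b<\bar L$, let $\tau(b)$ be the largest power of two dividing $b$, and let $J_b=[b,b+\tau(b))$. Starting from $h<\bar L$ and iterating $b\mapsto b+\tau(b)$ until $\bar L$ is reached, we obtain a set $\mathcal{C}(h)\subset[h,\bar L)$. The intervals $J_b$, $b\in\mathcal{C}(h)$, form a partition of $[h,\bar L)$, and their lengths are distinct powers of two. This is the decomposition used in Fenwick trees~\cite{Fenwick1994}.

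For $\bb\in[1,\bar L)^p$ we put $\tau(\bb)=\prod_i\tau(b_i)$ and
\begin{equation*}
\Omega_\bb=J_{b_1}\times\dots\times J_{b_p}\times[1,\bar L)^r,\qquad j(\bb)=L+\lceil\theta\log_2\tau(\bb)\rceil .
\end{equation*}
The sum of the expansion over $\Omega_\bb$ telescopes:
\begin{equation*}
F_\bb=\sum_{\bl\in\Omega_\bb}\Delta_\bl F=\Bigl(\bigotimes_{i\le p}\bigl(T_{b_i+\tau(b_i)-1}-T_{b_i-1}\bigr)\otimes T_{\bar L-1}^{\otimes r}\Bigr)F .
\end{equation*}
One value of $F_\bb$ thus requires $O(1)$ values of $F$, however large $\Omega_\bb$ is. Let $Y$ be the set of points required to evaluate every $F_\bb$ at the nodes of $Q_{j(\bb)}$ in $D^+$. The design $\X$ is the one associated with $Y$ in Eq.~\ref{eq:transfer}.

\begin{propo}\label{prop:upper}
This design satisfies $\#\X\lesssim2^LL^p$ and $e_I(\X,0)\lesssim2^{-sL}L^{(r-1)/2}$.
\end{propo}
\begin{proof}
Since $\theta<1$, we have $\sum_{b<\bar L}\tau(b)^\theta\le\sum_{i\ge0}\bar L2^{-i}2^{i\theta}\lesssim L$. Hence $\#Y\lesssim\sum_\bb2^{j(\bb)}\lesssim2^LL^p$.

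Let $g$ be the orthogonal projection of $\bar F$ onto the sum of the $p$-variate spaces $W_{\bh'}$ with $|\bh'|\le L-r$. When $p=0$, $g$ is the number $\bar F$. As $\|\bar F\|_{(s)}\lesssim\NH{f}$, Lemma~\ref{lem:expansion} gives
\begin{equation}
\|f_I\|_2\le\|g\|_2+C\,2^{-sL}\NH{f}.
\label{eq:truncate}
\end{equation}
Choose a compactly supported $\Phi\in V_1^{\otimes r}$ equal to $1$ on $[0,1]^r$, and put $G=g\otimes\Phi$. Then $\int FG=\|g\|_2^2$ and $\|G\|_2\asymp\|g\|_2$. Moreover $G$ is an orthogonal sum of compactly supported functions $G_\bh\in W_\bh$, with $\bh=(\bh',1,\dots,1)$ and $|\bh|\le L$. Writing $\mathcal{C}(\bh)=\prod_{i\le p}\mathcal{C}(h_i)$, we approximate $\int FG$ by
\begin{equation*}
U(F)=\sum_\bh\sum_{\bb\in\mathcal{C}(\bh)}Q_{j(\bb)}(F_\bb\,G_\bh).
\end{equation*}
For fixed $G$, this is a linear function of $F(Y)$.

The function $\Delta_\bl F$ is orthogonal to $G_\bh$ unless $\bl\ge\bh$. The sets $\Omega_\bb$, $\bb\in\mathcal{C}(\bh)$, partition the $\bl\in[1,\bar L)^d$ with $\bl\ge\bh$. It follows that
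\begin{equation}
U(F)-\sum_{\bl\in[1,\bar L)^d}\int\Delta_\bl F\,G=\sum_{\bl\in[1,\bar L)^d}\ \sum_{j\ge L}\mathcal{E}_j(\Delta_\bl F\,G_{\bl,j}),
\label{eq:identity}
\end{equation}
where $G_{\bl,j}$ is the sum of the $G_\bh$ for which some $\bb\in\mathcal{C}(\bh)$ satisfies $\bl\in\Omega_\bb$ and $j(\bb)=j$.

Since $1/2<s<R-1$, there is $\delta>0$ with $\omega(t)2^{-st}\lesssim2^{-\delta|t|}$. By Lemma~\ref{lem:cubature}, each term on the right of Eq.~\ref{eq:identity} is at most of order
\begin{equation*}
2^{-\delta\left||\bl|-j\right|}\cdot2^{s|\bl|}\|\Delta_\bl F\|_2\cdot2^{-sj}\|G_{\bl,j}\|_2 .
\end{equation*}
We apply the Cauchy--Schwarz inequality, Lemma~\ref{lem:expansion} and the orthogonality of the $G_\bh$. The square of the right-hand side is then at most of order
\begin{equation*}
\NH{f}^2\sum_\bh\|G_\bh\|_2^2\sum_{\bb\in\mathcal{C}(\bh)}4^{-sj(\bb)}\sum_{\bl\in\Omega_\bb}2^{-\delta\left||\bl|-j(\bb)\right|}.
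\end{equation*}
Summing first over $l_d$ shows that the innermost sum is $O(\tau(\bb)L^{r-1})$. The sum over $\bb$ is therefore at most of order
\begin{equation*}
4^{-sL}L^{r-1}\prod_{i\le p}\ \sum_{b\in\mathcal{C}(h_i)}\tau(b)^{1-2s\theta}\lesssim4^{-sL}L^{r-1},
\end{equation*}
because $2s\theta>1$ and the $\tau(b)$ in each sum are distinct powers of two. Finally, the $\bl$ outside $[1,\bar L)^d$ have $|\bl|\ge2L$, so the corresponding $\|\Delta_\bl F\|_2$ add up to $O(2^{-sL}\NH{f})$. We have proved that
\begin{equation}
\bigl|U(F)-\|g\|_2^2\bigr|\lesssim2^{-sL}L^{(r-1)/2}\NH{f}\|g\|_2 .
\label{eq:mainupper}
\end{equation}
If $f(\X)=0$ then $U(F)=0$, and the result follows from Eq.~\ref{eq:truncate}.
\end{proof}

For each $I$ with $|I|\le d-1$, take the largest $L$ for which the bound on $\#\X$ is at most $2^{-d}n$, so that $2^L\asymp n(\log n)^{-p}$. The union of these designs is $\X_n$. This proves part (i) of the theorem for $\lambda=0$.

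\section{Functions vanishing on an arbitrary design}
\label{sec:lower}

We now need a function that vanishes on a given design and has a large term $f_I$. We build it from bumps on dyadic boxes much larger than $1/n$, which cannot be chosen to avoid the design. A dimension count gives combinations of such bumps that vanish on $\X$, but their marginals could be zero. We therefore look for relations of a special form, which express a bump through bumps that are thinner in $\mathbf{y}$. Such a relation can be restricted to a slab, and the relations from different slabs can be added with the same sign.

\subsection{Linear relations between integer vectors}

The next lemma provides relations with small coefficients. It combines the telescoping of determinants familiar from sequential regression~\cite{Lai1982} with an integrality argument of the kind used by L\"uck~\cite{Luck1994}.

\begin{lem}\label{lem:integer}
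Let $v_1,v_2,\dots$ be a finite sequence in $\Z^n$ with $\sum_i|v_i|_2^2\le nT$. All but at most $n(1+\log_2(1+T))$ of these vectors can be written as $v_i=\sum_{j<i}c_jv_j$ with $\sum_jc_j^2\le1$.
\end{lem}
\begin{proof}
Let $\Sigma_i=\sum_{j\le i}v_jv_j^t$ and let $\pi_i$ be the product of its nonzero eigenvalues, with $\pi_0=1$. If $v_i$ is at distance $\delta_i>0$ from the span of its predecessors, a Schur complement gives $\pi_i=\delta_i^2\pi_{i-1}$. This happens at most $n$ times. The product of these $\delta_i^2$ is the Gram determinant of linearly independent integer vectors, so it is at least $1$.

For the other indices, $\pi_i=(1+v_i^t\Sigma_{i-1}^+v_i)\pi_{i-1}$, where $\Sigma_{i-1}^+$ is the pseudo-inverse. The quantity $v_i^t\Sigma_{i-1}^+v_i$ is the minimum of $\sum_jc_j^2$ over the representations of $v_i$. If it exceeds $1$ for $b$ indices, then the last matrix $\Sigma$ and the last product $\pi$ satisfy
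\begin{equation*}
2^b\le\pi\le\det(\mathrm{I}+\Sigma)\le(1+n^{-1}\mathrm{tr}\,\Sigma)^n\le(1+T)^n.\qedhere
\end{equation*}
\end{proof}

\subsection{Bump functions with rational values}

To use Lemma~\ref{lem:integer} we modify the bumps so that their values on the design have a small common denominator. This is where the condition $s<3/2$ enters.

\begin{lem}\label{lem:rounding}
Let $g$ be $C^2$ with compact support in $(0,1)$, let $\mathcal{T}\subset(0,1)$ have at most $M$ points, and let $q$ be an integer with $M/q$ small enough. There is a $C^2$ function $\tilde g$ with compact support in $(0,1)$ such that $\tilde g(\mathcal{T})\subset q^{-1}\Z$ and
\begin{equation*}
\|\tilde g-g\|_\infty\le CM/q,\qquad\|\tilde g-g\|_{H^t}\le CM^{3/2}q^{t-3/2}\quad(0\le t\le2).
\end{equation*}
The constant $C$ and the threshold on $M/q$ depend only on $g$.
\end{lem}
\begin{proof}
Group the points of $\mathcal{T}$ into maximal runs with consecutive gaps at most $2/q$, and let $J$ range over the convex hulls of the runs. The $1/q$-neighborhoods of the $J$ are disjoint, and their total length is at most $2M/q$. Let $\chi_J$ be a smooth function supported in this neighborhood, equal to $1$ on $J$, with $|\chi_J^{(i)}|\le Cq^i$ for $i\le2$. Let $c_J$ be a multiple of $1/q$ nearest to $g(\min J)$, and set
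\begin{equation*}
\tilde g=g+\sum_J\chi_J\,(c_J-g).
\end{equation*}
On the support of $\chi_J$ we have $|c_J-g|\le CM/q$, so $|(\tilde g-g)^{(i)}|\le CMq^{i-1}$ for $i\le2$. This gives the uniform bound and the bounds for $t=0$ and $t=2$. The others follow by interpolation. If $M/q$ is small, a neighborhood that reaches $0$ or $1$ lies where $g$ vanishes, and the corresponding term is zero.
\end{proof}

A dyadic box has level $\bl\ge\mathbf{0}$ if its sides have lengths $2^{-l_i}$. To \textit{transport} a function to a box $B$ is to compose it with the increasing coordinatewise affine map from $B$ to the unit cube.

\begin{lem}\label{lem:synthesis}
Let $s'>s$ and $N=2^L$. For $B$ in a finite set of dyadic boxes of $\R^d$ with levels $\bl\ge\mathbf{0}$, $|\bl|=L$, let $u_B$ be the transport to $B$ of a function $g_B$ supported in $[-1,2]^d$ with $\|g_B\|_{(s')}\le1$. Then, with $C$ depending only on $d$, $s$ and $s'$,
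\begin{equation*}
\Bigl\|\sum_Bc_Bu_B\Bigr\|_{(s)}^2\le C\,N^{2s-1}\sum_Bc_B^2 .
\end{equation*}
\end{lem}
\begin{proof}
Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,2]$. The map $(g_u)_{u\in\Z}\mapsto\sum_u(\chi g_u)(\cdot-u)$ is bounded from $\ell^2(\Z;H^t)$ to $H^t$ for integers $t\ge0$, hence for $t=s'$ by interpolation. We tensorize and rescale. The part $f_\bl$ of the sum that comes from level $\bl$ then satisfies
\begin{equation*}
\int|\widehat{f_\bl}|^2\,w_\bl\le\frac CN\sum_{B\text{ of level }\bl}c_B^2,\qquad w_\bl(\xi)=\prod_i(1+2^{-l_i}|\xi_i|)^{2s'}.
\end{equation*}
Since $s'>s$,
\begin{equation*}
\sum_{|\bl|=L}w_\bl(\xi)^{-1}\le N^{2s}\prod_i\sum_{l\ge0}4^{-sl}(1+2^{-l}|\xi_i|)^{-2s'}\le CN^{2s}\prod_i(1+|\xi_i|)^{-2s}.
\end{equation*}
It remains to use $|\sum_\bl\widehat{f_\bl}|^2\le\sum_\bl|\widehat{f_\bl}|^2w_\bl\cdot\sum_\bl w_\bl^{-1}$.
\end{proof}

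\subsection{Lower bound for interpolation}

\begin{propo}\label{prop:lower}
If $s<3/2$ and $1\le p\le d-1$, then for large $n$ every design of at most $n$ points satisfies $e_I(\X,0)\gtrsim\rho_p(n)(\log\log n)^{-s}$.
\end{propo}
\begin{proof}
Let $C_0$ be a large constant, fixed in Step 3. Let $L\ge2$ be the smallest integer such that $N=2^L$ satisfies $NL^p\ge C_0\,n\log L$. Then
\begin{equation}
L\asymp\log n,\qquad N\asymp\frac{n\log\log n}{(\log n)^p},\qquad n\le NL^p .
\label{eq:choice}
\end{equation}

\textit{Step 1: boxes.}
We write a dyadic box of $D$ as $B=B'\times B''$, with $B'\subset[0,1]^p$ and $B''\subset[0,1]^r$. Let $\Gamma$ be the set of vectors $\gamma$ of $r-1$ nonnegative integers with $|\gamma|\le L/2$. It has one element if $r=1$, and $\#\Gamma\asymp L^{r-1}$ in general. The \textit{family} $\gamma\in\Gamma$ consists of the boxes whose level satisfies
\begin{equation*}
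|\bl|=L,\qquad l_1+\dots+l_p\le L/2,\qquad(l_{p+2},\dots,l_d)=\gamma .
\end{equation*}
Each family has $\asymp L^p$ levels of $N$ boxes each, and there are at most $L^{d-1}$ levels in all. Within a family, the boxes $B''$ differ in only one side length. Any two of them are therefore nested or have disjoint interiors.

We call $B$ \textit{light} if its interior contains at most $M=L^d$ design points. In each level, the proportion of boxes that are not light is at most $n/(MN)\le1/L$.

\textit{Step 2: bumps.}
Take a $C^R$ Daubechies wavelet, and let $\psi$ be an element of its orthonormal basis with support in $(0,1)$. The transports of $\psi$ to distinct dyadic intervals are multiples of distinct basis elements, so they are orthogonal and have zero mean. Let $\phi$ be smooth, with support in $(0,1)$ and integral $1$. We denote by $a_B$ the transport of $\psi^{\otimes p}\otimes\phi^{\otimes r}$ to $B$. For a dyadic box $P\subset[0,1]^p$, we denote by $\Psi_P$ the transport of $\psi^{\otimes p}$ to $P$. Seen as a function on $D$, $\Psi_P$ equals its own ANOVA term of index $I$, and
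\begin{equation}
\|\Psi_P\|_2^2=\vol(P),\qquad\int_Da_B\Psi_P=\begin{cases}1/N&\text{if }B'=P,\\0&\text{otherwise.}\end{cases}
\label{eq:orth}
\end{equation}

Fix $s'\in(s,3/2)$. For a light box $B$, apply Lemma~\ref{lem:rounding} to each factor of $\psi^{\otimes p}\otimes\phi^{\otimes r}$, where $\mathcal{T}$ consists of the corresponding rescaled coordinates of the design points interior to $B$. Let $\tilde a_B$ be the transport of the modified product. We take for $q$ a fixed and sufficiently large integer power of $L$. The modified factors are then bounded in $H^{s'}$, and $\|\tilde a_B-a_B\|_\infty\le L^{-d}$ for large $n$. The vector
\begin{equation*}
v_B=q^d\,\tilde a_B(\X)
\end{equation*}
has integer entries of size $O(q^d)$, which vanish outside the interior of $B$.

\textit{Step 3: relations.}
Order the light boxes of each family so that $\vol(B'')$ is nondecreasing, and write $A\prec B$ if $A$ precedes $B$ in the same family. We call a light box $B$ \textit{good} if
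\begin{equation}
v_B=\sum_{A\prec B}c_{B,A}\,v_A\qquad\text{with}\quad\sum_Ac_{B,A}^2\le1 .
\label{eq:relation}
\end{equation}
A design point is interior to at most one box per level, so $\sum_B|v_B|_2^2\lesssim nq^{2d}L^p$ in each family. By Lemma~\ref{lem:integer}, at most $C_1n\log L$ light boxes of a family fail to be good, where $C_1$ does not depend on $C_0$. We can thus fix $C_0$ so that, for large $n$, at least half of the boxes of every family are good.

Restrict Eq.~\ref{eq:relation} to the design points whose $\mathbf{y}$ is interior to $B''$, setting the other entries to zero. This leaves $v_B$ unchanged. It leaves $v_A$ unchanged if $A''\subset B''$, and by Step 1 it annihilates $v_A$ for all other $A\prec B$. We may therefore assume that $c_{B,A}=0$ unless $A''\subset B''$. The boxes $A$ that remain satisfy $A'\ne B'$, since otherwise $A\subset B$ and hence $A=B$.

\textit{Step 4: summation.}
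Sort the boxes of all the families according to $B'$. The class $B'=P$ contains $N\vol(P)\,\#\Gamma$ boxes, and in at least one class half of them are good. Fix such a $P$ and let $\mathcal{G}$ be the set of its good boxes, so that
\begin{equation}
\#\mathcal{G}\ge\tfrac12N\vol(P)\,\#\Gamma .
\label{eq:many}
\end{equation}
Two boxes of $\mathcal{G}$ belong to different families, or else their factors $B''$ have disjoint interiors. Their relations therefore involve disjoint sets of boxes. Put $c_B=1$ for $B\in\mathcal{G}$, put $c_A=-c_{B,A}$ when $A$ appears in the relation of $B\in\mathcal{G}$, and set the other coefficients to zero. Define
\begin{equation*}
f=\sum_Ac_A\tilde a_A,\qquad f^0=\sum_Ac_Aa_A,\qquad\kappa^2=\frac1N\sum_Ac_A^2\le\frac{2\,\#\mathcal{G}}{N}.
\end{equation*}
We have $\sum_Ac_Av_A=0$, that is, $f(\X)=0$. Lemma~\ref{lem:synthesis} gives $\NH{f}\lesssim N^s\kappa$. Only the boxes of $\mathcal{G}$ have $A'=P$ and $c_A\ne0$, so $\int f^0\Psi_P=\#\mathcal{G}/N$ by Eq.~\ref{eq:orth}. With Eq.~\ref{eq:many} we obtain
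\begin{equation}
\|f^0_I\|_2^2\ge\frac{(\#\mathcal{G})^2}{N^2\vol(P)}\ge\frac{\#\Gamma}{4}\,\kappa^2\gtrsim L^{r-1}\kappa^2 .
\label{eq:mainlower}
\end{equation}
The boxes of one level have disjoint interiors, so $\|f-f^0\|_2^2\le L^{d-1}L^{-2d}\kappa^2$. Hence $\|f_I\|_2\gtrsim L^{(r-1)/2}\kappa$ as well. It follows that $e_I(\X,0)\gtrsim N^{-s}L^{(r-1)/2}$, and Eq.~\ref{eq:choice} concludes.
\end{proof}

As $e_I$ is nondecreasing in $\lambda$, this proves case (ii)(a) of the theorem. The order on the boxes is what produces the factor $(\log n)^{sp}$. The sum over $\Gamma$ produces the remaining factor, in the same way as the sum over shapes in the lower bound for integration~\cite{Bykovskii1985,Dung2018}.

\section{Accuracy of the sensitivity indices}
\label{sec:indices}

The error on the indices of a surrogate model is usually bounded through the $L^2$ error of the model~\cite{Panin2021}. For the best predictor, it is in fact governed by the error on the mean.

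\begin{propo}\label{prop:indices}
Let $\X$ be any design, $\lambda\ge0$ and $I\ne\emptyset$. Every admissible pair satisfies
\begin{equation*}
|\sigma_I^2(f)-\sigma_I^2(m)|\lesssim e_\emptyset(\X,\lambda),\qquad
|S_I(f)-S_I(m)|\lesssim\frac{e_\emptyset(\X,\lambda)}{\sigma^2(f)},
\end{equation*}
the second bound holding when $f$ and $m$ are not constant. Conversely, any estimate of $\sigma_I^2(f)$ based on $\mathbf{F}$ has worst-case error $\gtrsim e_\emptyset(\X,\lambda)$.
\end{propo}
\begin{proof}
We use the known fact that $\NH{gu}\lesssim\NH{g}\NH{u}$. Indeed, the weight $w(\xi)=\prod_i(1+|\xi_i|)^{2s}$ satisfies $w^{-1}*w^{-1}\lesssim w^{-1}$ since $2s>1$. For extensions of $g$ and $u$ to $\R^d$, the Cauchy--Schwarz inequality then gives $w|\hat g*\hat u|^2\lesssim(w|\hat g|^2)*(w|\hat u|^2)$. As $\|g\|_\infty\lesssim\NH{g}$, multiplication by $g$ increases the norm in Eq.~\ref{eq:radius} by at most a factor $C\NH{g}$.

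Take $u=f-m$ and $g=f_I+m_I$. The ANOVA projections are orthogonal in $\HH$, so $\NH{g}\le2$ by Section~\ref{sec:recovery}. We have $\sigma_I^2(f)-\sigma_I^2(m)=\int gu$, which is the mean of $gu$. This proves the first bound. Summing over $I$ gives the same bound for $\sigma^2$. The second bound follows from $0\le S_I(m)\le1$ and
\begin{equation*}
\sigma^2(f)\bigl(S_I(f)-S_I(m)\bigr)=\sigma_I^2(f)-\sigma_I^2(m)-S_I(m)\bigl(\sigma^2(f)-\sigma^2(m)\bigr).
\end{equation*}

For the converse, let $u$ satisfy the constraint of Eq.~\ref{eq:radius} with $\int u=e_\emptyset(\X,\lambda)$. Consider the $2^{|I|}$ products over $i\in I$ of factors $\cos2\pi x_i$ or $\sin2\pi x_i$. Their squares add up to $1$, so one of them, $g$, satisfies $\int g^2u\ge2^{-d}e_\emptyset(\X,\lambda)$. Note that $g=g_I$. For a small constant $c>0$, the pairs $f_\pm=c(g\pm gu)$, $\varepsilon_\pm=\mp c\,(gu)(\X)$ are admissible and give the same observations. Yet $\sigma_I^2(f_+)-\sigma_I^2(f_-)=4c^2\int g^2u$.
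\end{proof}

Combining this with Bykovskii's bound $e_\emptyset(\X,0)\gtrsim\rho_0(n)$ and with Proposition~\ref{prop:upper} for $p=0$, we obtain the following.

\begin{coro}
For every $s>1/2$ and every $I\ne\emptyset$, the smallest worst-case error on $\sigma_I^2(f)$ over designs of $n$ points with exact observations has order $n^{-s}(\log n)^{(d-1)/2}$. It is attained by $\sigma_I^2(m)$ on $\X_n$.
\end{coro}

\section{Generalization to regularization problems}
\label{sec:reg}

\subsection{Stability of the designs}

\begin{propo}\label{prop:stable}
For $p=|I|\le d-1$ and every $f\in\HH$,
\begin{equation*}
\|f_I\|_2\lesssim\rho_p(n)\NH{f}+n^{-1/2}(\log n)^{3d}\,|f(\X_n)|_2 .
\end{equation*}
\end{propo}
\begin{proof}
We keep the notation of Proposition~\ref{prop:upper} and bound $U(F)$. Let $\tilde F$ be equal to $F$ on $Y$ and to zero elsewhere. The operators $T_\bl$ only use point values, so they apply to $\tilde F$. With $G$ unchanged, $U(\tilde F)=U(F)$ and Eq.~\ref{eq:identity} holds for $\tilde F$. By orthonormality of the $\varphi_{\bl,\mathbf{u}}$,
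\begin{equation*}
\|T_\bl\tilde F\|_2+\|\Delta_\bl\tilde F\|_2\lesssim2^{-|\bl|/2}|F(Y)|_2 .
\end{equation*}
Put $\zeta=2^{-L/2}|F(Y)|_2\|G\|_2$. The right-hand side of Eq.~\ref{eq:identity} has $O(L^{d+1})$ nonzero terms. By Lemma~\ref{lem:cubature} each is $O(L^d\zeta)$, because $j\ge L$ and $\omega(t)2^{-t/2}\lesssim L^d$ for $t\le d\bar L$. In the sum on the left, the terms with $|\bl|>L$ add up to $O(L^d\zeta)$. So do the others, by the combination formula for sparse grids~\cite{Wasilkowski1995}:
\begin{equation*}
\sum_{|\bl|\le L}\Delta_\bl=\sum_{L-d<|\bl|\le L}(-1)^{L-|\bl|}\binom{d-1}{L-|\bl|}T_\bl .
\end{equation*}
Thus $|U(F)|\lesssim L^{2d+1}\zeta$. The result follows from Eqs.~\ref{eq:transfer}, \ref{eq:truncate} and~\ref{eq:mainupper}, since $2^L\asymp n(\log n)^{-p}$ and $2d+1+p/2\le3d$.
\end{proof}

Under the constraint of Eq.~\ref{eq:radius} we have $|f(\X_n)|_2\le\lambda^{1/2}$. For $\lambda\le n^{1-2s}(\log n)^{-6d}$ the second term is then at most $n^{-s}$, which completes part (i) of the theorem.

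\subsection{Lower bound for arbitrary smoothness}

\begin{propo}\label{prop:smooth}
For every $s>1/2$, the bound of part (ii) of the theorem holds in cases (b) and (c).
\end{propo}
\begin{proof}
We repeat the proof of Proposition~\ref{prop:lower}, but round the values instead of modifying the bumps. Thus $\tilde a_B=a_B$, and $v_B$ is obtained by rounding the entries of $q\,a_B(\X)$ to the nearest integer. Again $q$ is a fixed large power of $L$, whose exponent will depend only on $d$, $s$ and $\alpha$. Steps 3 and 4 give $f=f^0$ with $\sum_Ac_Av_A=0$. Eq.~\ref{eq:mainlower} still holds, and $\NH{f}\lesssim N^s\kappa$ by Lemma~\ref{lem:synthesis} with $s'=R$.

Now $f(\X)=\sum_Ac_A(a_A(\X)-v_A/q)$. Each of these differences has at most $M$ nonzero entries, of size at most $1/q$, and each design point is interior to at most $L^{d-1}$ boxes. By the Cauchy--Schwarz inequality,
\begin{equation}
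|f(\X)|_2^2\le L^{2d}q^{-2}N\kappa^2 .
\label{eq:residual}
\end{equation}

In case (b), Eq.~\ref{eq:choice} gives $\lambda^{-1}\lesssim N^{2s-1}L^{p(2s-1)+\alpha}$. If $q$ is a large enough power of $L$, then $\lambda^{-1}|f(\X)|_2^2\le N^{2s}\kappa^2$. Hence $e_I(\X,\lambda)\gtrsim N^{-s}L^{(r-1)/2}$, as required.

In case (c) we remove the residual. Let $N'$ be the smallest power of two above $8^dn(\log n)^\alpha$. Each $\bz\in\X$ lies in a dyadic box $B_\bz$ of volume $1/N'$ whose sides are at most a quarter of those of the box isolating $\bz$. These dyadic boxes are distinct. Let $\chi$ be smooth with support in $(-1,1)$ and $\chi(0)=1$. If $B_\bz$ has level $\bl$, put $u_\bz(\bz')=\prod_i\chi(2^{l_i}(z_i'-z_i))$. The function $u=\sum_{\bz\in\X}f(\bz)u_\bz$ agrees with $f$ on $\X$. Lemma~\ref{lem:synthesis}, and the bounded overlap of the supports within each level, give
\begin{equation*}
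\NH{u}^2\lesssim(N')^{2s-1}|f(\X)|_2^2,\qquad\|u\|_2^2\lesssim L^d\,|f(\X)|_2^2/N' .
\end{equation*}
We have $1\lesssim N'/N\lesssim L^{p+\alpha}$. By Eq.~\ref{eq:residual}, a large enough power $q$ of $L$ ensures $\NH{u}\le N^s\kappa$ and $\|u\|_2\le\kappa/L$. The function $f-u$ vanishes on $\X$, and shows that $e_I(\X,0)\gtrsim N^{-s}L^{(r-1)/2}$.
\end{proof}

\section{Concluding remarks}

The optimal rates for integration and for approximation under mixed smoothness appear here as the two ends of one scale, indexed by the order of the ANOVA term. A single explicit design, used with the closed formulas of~\cite{Durrande2013}, attains the rate $\rho_p(n)$ for all the terms of order $p<d$, together with the optimal rate for all their variances. Knowing how much a group of variables matters is thus strictly easier than knowing the shape of its effect, in every case covered by our lower bound.

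\medskip

Two points are left open. The upper and lower bounds differ by a factor $(\log\log n)^s$, which comes from the logarithm in Lemma~\ref{lem:integer}, and we do not know where the truth lies between them. Moreover, for $s\ge3/2$ and exact observations, our lower bound does not cover designs with very tight clusters. For $s>3/2$ such clusters can measure derivatives of $f$, so the bumps can no longer be flattened on them at small cost. Finally, the constants have not been tracked, and their dependence on $d$ would have to be studied before these designs are used with small budgets.

\begin{thebibliography}{99}

\bibitem{Bykovskii1985}
V.~A. Bykovskii. On the correct order of the error of optimal cubature formulas in spaces with dominant derivative, and on quadratic deviations of grids. Preprint, Far-Eastern Scientific Center, USSR Academy of Sciences, Vladivostok, 1985.

\bibitem{Daubechies1992}
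I.~Daubechies. \textit{Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem{Daun2014}
T.~Daun and S.~Heinrich. Complexity of parametric integration in various smoothness classes. \textit{J. Complexity}, 30:750--766, 2014.

\bibitem{Dolbeault2023}
M.~Dolbeault, D.~Krieg and M.~Ullrich. A sharp upper bound for sampling numbers in $L_2$. \textit{Appl. Comput. Harmon. Anal.}, 63:113--134, 2023.

\bibitem{Dung2018}
D.~D\~ung, V.~Temlyakov and T.~Ullrich. \textit{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.

\bibitem{Dupont1980}
T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \textit{Math. Comp.}, 34:441--463, 1980.

\bibitem{Durrande2013}
N.~Durrande, D.~Ginsbourger, O.~Roustant and L.~Carraro. ANOVA kernels and RKHS of zero mean functions for model-based sensitivity analysis. \textit{J. Multivariate Anal.}, 115:57--67, 2013. arXiv:1106.3571.

\bibitem{Fenwick1994}
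P.~M. Fenwick. A new data structure for cumulative frequency tables. \textit{Software: Practice and Experience}, 24:327--336, 1994.

\bibitem{Frolov1976}
K.~K. Frolov. Upper error bounds for quadrature formulas on function classes. \textit{Dokl. Akad. Nauk SSSR}, 231:818--821, 1976.

\bibitem{Heinrich1999}
S.~Heinrich and E.~Sindambiwe. Monte Carlo complexity of parametric integration. \textit{J. Complexity}, 15:317--341, 1999.

\bibitem{Kassemodel2026}
B.~K\"a{\ss}emodel, S.~Neumayer and T.~Ullrich. Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$. arXiv:2612.04302, 2026.

\bibitem{Krieg2021}
D.~Krieg and M.~Ullrich. Function values are enough for $L_2$-approximation. \textit{Found. Comput. Math.}, 21:1141--1151, 2021.

\bibitem{Lai1982}
T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \textit{Ann. Statist.}, 10:154--166, 1982.

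\bibitem{Luck1994}
W.~L\"uck. Approximating $L^2$-invariants by their finite-dimensional analogues. \textit{Geom. Funct. Anal.}, 4:455--481, 1994.

\bibitem{Marrel2009}
A.~Marrel, B.~Iooss, B.~Laurent and O.~Roustant. Calculations of Sobol indices for the Gaussian process metamodel. \textit{Reliab. Eng. Syst. Saf.}, 94:742--751, 2009.

\bibitem{Micchelli1977}
C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery. In \textit{Optimal Estimation in Approximation Theory}, pages 1--54. Plenum, 1977.

\bibitem{Recovery2026}
Optimal sampling recovery of functions with mixed smoothness. Preprint, arXiv:2612.06814, 2026.

\bibitem{Panin2021}
I.~Panin. Risk of estimators for Sobol' sensitivity indices based on metamodels. \textit{Electron. J. Stat.}, 15:235--281, 2021.

\bibitem{Sobol2001}
I.~M. Sobol'. Global sensitivity indices for nonlinear mathematical models and their Monte Carlo estimates. \textit{Math. Comput. Simulation}, 55:271--280, 2001.

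\bibitem{Wasilkowski1995}
G.~W. Wasilkowski and H.~Wo\'zniakowski. Explicit cost bounds of algorithms for multivariate tensor product problems. \textit{J. Complexity}, 11:1--56, 1995.

\end{thebibliography}

\end{document}
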